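\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{assumption}{Assumption}
\theoremstyle{definition}
\newtheorem{remark}{Remark}
\newtheorem{example}{Example}
\newcommand{\E}{\mathrm{E}}
\newcommand{\Prob}{\mathrm{P}}
\newcommand{\Var}{\mathrm{Var}}
\newcommand{\tr}{\mathrm{tr}}
\newcommand{\one}{\mathbf{1}}

\title{A short proof of asymptotic normality for subsampling\\
in functional quantile regression}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Optimal subsampling for functional quantile regression rests on a central limit
theorem of Yan, Li and Niu for the penalized spline estimator computed from a
weighted subsample. We give a short elementary proof in which the number of
spline coefficients plays no role. After the signs of the errors closest to zero
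are redrawn, a subgradient of the loss can be evaluated near the estimator by a
second moment calculation. Monotonicity then locates the estimator. The printed
hypotheses of the theorem cannot be satisfied, and the evident correction makes
it false. We therefore prove the same conclusion, with the same centering and
variance, under conditions that can be satisfied and are weaker than those the
original proof uses.
\end{abstract}

\section{Introduction}\label{sec.1}

When a data set contains a very large number of curves, a regression model is
often fitted to a weighted random subsample. The sampling probabilities are
chosen to make the asymptotic variance small, so the method depends on a central
limit theorem for the subsampling estimator.

For a fixed number of scalar covariates, such theorems were obtained by Ai et
al.\ (2021) for generalized linear models and by Wang and Ma (2021) for quantile
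regression. For functional covariates, Liu et al.\ (2021) treated mean regression
with penalized splines. Yan, Li and Niu (2022), hereafter YLN, treated quantile
regression. Their main result, Theorem~3, asserts pointwise asymptotic normality
of the estimated slope function. Their proof uses eigenvalue estimates for spline
matrices, Knight's identity, and the convexity corollary of Hjort and Pollard
(1993). A similar expansion was later used for composite quantile regression in
arXiv:2406.19691.

The difficulty is that the loss is not smooth and the number of coefficients
diverges, whereas the corollary of Hjort and Pollard concerns a fixed dimension.
The usual remedy is to bound a remainder uniformly over a ball by empirical
process methods, as in He and Shao (2000), Chao et al.\ (2017) and Belloni et
al.\ (2019). In the functional setting, Sang et al.\ (2022) smoothed the loss and
derived a Bahadur representation through a fixed point theorem.

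We show that no uniform bound is needed. The proof has two steps.
\begin{enumerate}
\item Redraw the signs of the errors in a small window around zero. The linear
approximation $T$ to the estimator, built from the new signs, carries no
information about the errors in the window. We may thus treat $T$ as a constant,
and a variance calculation shows that the subgradient at $T+\xi$ is close to
$\xi$ for each fixed $\xi$.
\item By monotonicity, each such evaluation confines the estimator to a
half-space. Averaging over the design vectors $\xi$ bounds its distance from $T$.
One more pair of half-spaces determines its value at the point of interest.
\end{enumerate}
The only limit theorem used is Lyapunov's. From spline theory we need only the
basic properties of B-splines and their approximation order.

Several ingredients have precedents. In dimension one, the second step is the
classical argument for monotone estimating equations (Huber, 1964). Working
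around the minimizer of a quadratic approximation follows Hjort and Pollard
(1993). The redrawing resembles the splitting construction of Nummelin (1978).
The norm given by the penalized Hessian is standard in functional regression; see
Shang and Cheng (2015) and Sang et al.\ (2022).

Section~\ref{sec.2} sets up the model. Section~\ref{sec.3} states the theorem and
explains exactly how the statement in YLN has to be repaired.
Section~\ref{sec.4} gives examples showing that the repaired conditions can be
met and that a repair is unavoidable. Section~\ref{sec.5} concludes. The proof is
in the Appendix and does not depend on the examples.

\section{Model and Estimation}\label{sec.2}

\subsection{Functional quantile regression}

Fix $\tau\in(0,1)$. We observe
\[
y_i=\int_0^1x_i(t)\beta(t)\,dt+\epsilon_i,\qquad i=1,\dots,n.
\]
The covariates $x_i\in L^2[0,1]$ are non-random. The errors are independent, and
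$\epsilon_i$ has density $f_i(\cdot)$ and distribution function $F_i$, with
$F_i(0)=\tau$. The covariates and the error laws may depend on $n$.

\subsection{Spline estimation of $\beta(t)$}

Let $B(t)=(N_1(t),\dots,N_{K+p+1}(t))^T$ be the B-splines of degree $p$ with $K$
equally spaced interior knots. They are non-negative, sum to one, and have
integrals at most $1/(K+1)$. Roughness is measured by the derivative of order
$q$, where $1\le q\le p$. For a smoothing parameter $\lambda>0$, put
\begin{gather*}
B_i=\int_0^1x_i(t)B(t)\,dt,\qquad
D_q=\int_0^1B^{(q)}(t)B^{(q)}(t)^T\,dt,\\
G=\frac1n\sum_{i=1}^nB_iB_i^T,\qquad
H_\tau=\frac1n\sum_{i=1}^nf_i(0)B_iB_i^T+\frac\lambda nD_q .
\end{gather*}
As in YLN, $H_\tau$ is taken to be invertible.

Draw $r$ indices with replacement, independently of the errors, using non-random
probabilities $\pi_i>0$. These may depend on the covariates. Let $R_i$ count the
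draws of index $i$, and let $\rho_\tau(v)=v\{\tau-I(v<0)\}$. The subsampling
estimator is $\tilde\beta(t)=B(t)^T\tilde\theta$, where $\tilde\theta$ is any
measurable minimizer of
\[
L^*(\theta)=\frac1r\sum_{i=1}^n\frac{R_i}{\pi_i}\rho_\tau(y_i-B_i^T\theta)
+\frac\lambda2\theta^TD_q\theta .
\]

\section{The optimal subsampling}\label{sec.3}

\subsection{Asymptotic distribution of the subsampling estimator}

Fix $t\in[0,1]$, and let $n,r\to\infty$ with $r/n\to\eta\in[0,\infty)$. Define
\[
V=\frac{\tau(1-\tau)}{K}H_\tau^{-1}(V_\pi+\eta G)H_\tau^{-1},\qquad
V_\pi=\frac1{n^2}\sum_{i=1}^n\frac{B_iB_i^T}{\pi_i}.
\]
We also need the largest weighted leverage and a modulus of continuity:
\[
\kappa=1+\max_i\Big(1+\frac1{n\pi_i}\Big)^2B_i^TH_\tau^{-1}B_i,\qquad
\omega(u)=u+\sup_{n,i}\sup_{|v|\le u}|f_i(v)-f_i(0)|.
\]

\begin{assumption}\label{A1}
The norms $\|x_i\|_2$ are uniformly bounded.
\end{assumption}
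\begin{assumption}\label{A2}
The derivative $\beta^{(p)}$ exists and is Lipschitz.
\end{assumption}
\begin{assumption}\label{A3}
The values $f_i(0)$ are uniformly bounded away from $0$ and $\infty$, and
$\omega(u)\to0$ as $u\downarrow0$.
\end{assumption}
\begin{assumption}\label{A4}
$r\{K^{-2(p+1)}+\lambda/n\}\to0$.
\end{assumption}
\begin{assumption}\label{A5}
For some sequence $u=u_n>0$, $\kappa/\sqrt r=o(u)$ and $\kappa^2\omega(u)\to0$.
\end{assumption}
\begin{assumption}\label{A6}
$B(t)^TH_\tau^{-1}B(t)=O\{K\,B(t)^TVB(t)\}$.
\end{assumption}

\begin{remark}\label{rem1}
Assumption~\ref{A5} holds when $\kappa=O(1)$, with $u=r^{-1/4}$. For uniformly
Lipschitz densities it holds when $\kappa^6=o(r)$, with
$u=\kappa^{-1/2}r^{-1/4}$. Assumption~\ref{A6} excludes designs in which the
estimate at $t$ is determined by the penalty rather than by the data.
\end{remark}

\begin{theorem}\label{Th1}
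Under Assumptions \ref{A1}--\ref{A6},
\begin{equation}\label{clt}
\{B(t)^TVB(t)\}^{-1/2}\sqrt{r/K}\,\{\tilde\beta(t)-\beta(t)\}\to N(0,1)
\quad\text{in distribution.}
\end{equation}
\end{theorem}

\subsection{The setting of Yan, Li and Niu}

The conclusion of Theorem~3 of YLN is exactly \eqref{clt}. (All references are to
their arXiv text of May 2022.) Their first three assumptions give our
Assumptions \ref{A1}--\ref{A3}, with continuity of the densities understood
uniformly in $i$, as in the proof of their Lemma~4. Their remaining assumptions
include
\begin{equation}\label{rates}
\lambda=o(n^{1/2}K^{1/2-2q}),\qquad K=o(n^{1/2}),\qquad r=o(K^2).
\end{equation}
Three points in their statement need attention.

\emph{The weights.} YLN assume $\max_i(n\pi_i)^{-1}=O(r^{-1})$. This never holds,
since some $\pi_i$ is at most $1/n$. The printed theorem is therefore vacuous. We
relax the bound to $O(1)$, a condition that appears in Ai et al.\ (2021), whom YLN
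cite for it.

\emph{The design.} With this change alone the theorem is false
(Example~\ref{ex1}). The proof in YLN also relies on their Lemmas 1 and 2, which
assert that all eigenvalues of $G$ and $H_\tau$ have exact order $K^{-1}$. By the
Cauchy--Schwarz inequality,
\begin{equation}\label{Bi}
\|B_i\|^2\le\sum_k\Big(\int N_k\Big)\Big(\int x_i^2N_k\Big)=O(K^{-1}),
\end{equation}
so that assertion immediately gives
\begin{equation}\label{design}
\max_iB_i^TH_\tau^{-1}B_i=O(1),\qquad
B(t)^TH_\tau^{-1}B(t)=O\{B(t)^TH_\tau^{-1}GH_\tau^{-1}B(t)\}.
\end{equation}
The assertion itself cannot be adopted as a hypothesis: \eqref{Bi} gives
$\tr\,G=O(K^{-1})$, so the least eigenvalue of $G$ is $O(K^{-2})$. We keep only
its two consequences \eqref{design}. They can be satisfied, and neither can be
omitted (Examples \ref{ex1} and~\ref{ex2}).

\emph{The responses.} YLN mention that $\pi_i$ may depend on the full data. Their
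proof treats $\pi_i$ as non-random, and the probabilities they propose are
non-random. For probabilities depending on the responses, $V$ is in general the
wrong variance (Example~\ref{ex2}).

With these points settled, their theorem is the case of bounded $\kappa$ in
Theorem~\ref{Th1}.

\begin{theorem}\label{Th2}
Suppose that Assumptions \ref{A1}--\ref{A3}, \eqref{rates} and \eqref{design}
hold, and that $\max_i(n\pi_i)^{-1}=O(1)$. Then \eqref{clt} holds.
\end{theorem}

\begin{remark}
The fourth moment condition and the condition $K/n^{1/(2d+1)}\to\infty$ of YLN,
where $d$ is the smoothness of $\beta$, are not needed. Theorem~\ref{Th1} and its
proof also cover the ridge penalty $q=0$. In that case $r\lambda/n\to0$ does not
follow from \eqref{rates} and has to be added to Theorem~\ref{Th2}.
\end{remark}

\subsection{Optimal subsampling probabilities}

Since $V$ is unchanged, so are the optimal probabilities of YLN and their
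derivation. For $b_i>0$ we have $\sum_ib_i^2/\pi_i\ge(\sum_ib_i)^2$, with equality
when $\pi_i\propto b_i$. Hence, for non-zero $B_i$, the choice
$\pi_i\propto\|H_\tau^{-1}B_i\|$ minimizes $\tr\,V$, and $\pi_i\propto\|B_i\|$
minimizes $\tr\,V_\pi$.

\section{Examples}\label{sec.4}

In this section $p=q=1$, and the errors have a common normal law with
$F_i(0)=\tau$ and $f_i(0)=1$. Sampling is uniform unless stated otherwise, so that
$V_\pi=G$. The vector of ones $\one$ spans the kernel of $D_1$. In the first two
examples we take $r=K=\lceil n^{2/5}\rceil$ and $\lambda=1/n$, which satisfy all
the conditions of YLN on $r$, $K$ and $\lambda$.

\begin{example}[A design condition is necessary]\label{ex1}
Let $x_i\equiv1$. Then $H_\tau\one=B_i$, so $B_i^TH_\tau^{-1}B_i=1$ and
$K\,B(t)^TVB(t)=\tau(1-\tau)$. Thus \eqref{clt} would make $\tilde\beta(t)$
consistent. But $\beta=0$ produces the same data as a polynomial with integral
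zero and $\beta(t)\ne0$. So \eqref{clt} fails for one of them, and the second
condition in \eqref{design} cannot be omitted.
\end{example}

\begin{example}[Bounded leverage]\label{ex2}
Let every $x_i$ be the spline of unit $L^2$ norm for which $B_i=cB(t)$ with $c>0$.
Then $H_\tau^{-1}B(t)=c^{-2}\one$. The leverages equal $1$, and the two quadratic
forms in the second part of \eqref{design} coincide. So Theorem~\ref{Th2}
applies. Here $c\tilde\beta(t)$ is a weighted quantile of the sampled responses.

If we set $x_i=0$ for $i\ge2$, the two quadratic forms still coincide. With
probability tending to one the first observation is not drawn, and then
$\tilde\theta=0$ is a minimizer. So the first condition in \eqref{design} cannot
be omitted.

If instead we keep the design and take $\beta=0$ and
$\pi_i\propto|\tau-I(y_i<0)|$, then Theorem~1 of Wang and Ma (2021) applies to the
weighted quantile. It shows that $\sqrt r\,c\tilde\beta(t)$ is asymptotically
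normal with variance
$\lim n^{-2}\sum_i\{\tau-I(y_i<0)\}^2/\pi_i=4\tau^2(1-\tau)^2$. Formula
\eqref{clt} would give $2\tau(1-\tau)\{\tau^2+(1-\tau)^2\}$, which is different
unless $\tau=1/2$.
\end{example}

\begin{example}[A design of growing rank, for every $t$]\label{ex3}
Let $m$ run through the powers of two, and set $n=m^9$, $K=m^4$, $r=m^7$ and
$\lambda=m^{-3}$. Then \eqref{rates} and Assumption~\ref{A4} hold. Let
$\varphi_1=1$ and $\varphi_j(s)=\sqrt2\cos\{(j-1)\pi s\}$ for $j\ge2$. Take
$x_i=\sum_{j\le n}h_{ij}j^{-5}\varphi_j$, where $(h_{ij})$ is a Hadamard matrix.
For a spline $g=\sum_jg_j\varphi_j$, the quadratic forms of $G$ and $H_\tau$ are
\[
\|g\|_G^2=\sum_{j\le n}j^{-10}g_j^2,\qquad
\|g\|_H^2=\|g\|_G^2+m^{-12}\pi^2\sum_j(j-1)^2g_j^2 .
\]
By the Cauchy--Schwarz inequality,
$B_i^TH_\tau^{-1}B_i\le\sum_j\{1+m^{-12}\pi^2j^{10}(j-1)^2\}^{-1}=O(m)$. So
$\kappa^6=o(r)$, and Assumption~\ref{A5} holds.

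To check Assumption~\ref{A6}, let $\ell$ be the maximum of $g(t)/\|g\|_H$ over
non-zero splines. It is attained at the coefficient vector $H_\tau^{-1}B(t)$, and
we must show that $\|g\|_G/\|g\|_H$ is bounded below there. The function
$U=\sum_{m<j\le2m}\varphi_j(t)\varphi_j$ has $U(t)\ge m/2$ for large $m$. Its
piecewise linear interpolant $g$ satisfies $\|g-U\|_\infty=O(m^{-5})$ and
$\|g'\|_2\le\|U'\|_2=O(m^{3/2})$. Hence $\|g\|_H=O(m^{-9/2})$, and
$\ell\ge c_0m^{11/2}$ for some $c_0>0$. Now take the maximizer with $\|g\|_H=1$
and split its series at $j=Am$:
\[
c_0m^{11/2}\le\sqrt2\sum_j|g_j|\le Cm^{11/2}\big(A^{11/2}\|g\|_G+A^{-1/2}\big).
\]
A large fixed $A$ gives the lower bound. So Theorem~\ref{Th1} applies for every
$t$ and every $\beta$ satisfying Assumption~\ref{A2}.
\end{example}

\section{Conclusions}\label{sec.5}

The limit theorem behind optimal subsampling for functional quantile regression
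follows from second moment bounds at individual points and the monotonicity of
subgradients. The stochastic part of the argument depends on the leverage
$\kappa$ and not on $K$, which is why it works when $r=o(K^2)$. The setting of YLN
needs only bounded $\kappa$. For growing $\kappa$, we do not claim that the
exponent in $\kappa^6=o(r)$ is best possible.

\appendix
\section{Proofs for theoretical results}

Assumptions \ref{A1}--\ref{A6} are in force until the proof of Theorem~\ref{Th2},
$n$ is large, and $u$ is the sequence in Assumption~\ref{A5}. Note that
$u\le\omega(u)=o(\kappa^{-2})$ and $\kappa\ge1$. Vectors carry the Euclidean norm
and matrices the Frobenius norm. Write $H=H_\tau$, $f_i=f_i(0)$,
$\psi(v)=\tau-I(v<0)$, and
\[
w_i=\frac1{n\pi_i},\quad W_i=\frac{R_iw_i}{\sqrt r},\quad z_i=H^{-1/2}B_i,\quad
\Lambda=\frac\lambda nH^{-1/2}D_qH^{-1/2}.
\]
Write also $H^{-1/2}B(t)=\ell a$ with $\ell>0$ and $\|a\|=1$. The definitions give
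\begin{equation}\label{basic}
(1+w_i)\|z_i\|\le\sqrt\kappa,\quad
\Lambda+\frac1n\sum_if_iz_iz_i^T=\mathrm{Id},\quad
\E W_i=\frac{\sqrt r}n,\quad \E W_i^2=\frac{w_i}n+\frac{r-1}{n^2}.
\end{equation}

We first remove the bias. Let $\mu_i=\int x_i\beta$, let $\theta_*$ minimize
\[
Q(\theta)=\frac1n\sum_if_i(B_i^T\theta-\mu_i)^2+\frac\lambda n\theta^TD_q\theta ,
\]
and put $m_i=B_i^T\theta_*-\mu_i$.

\begin{lemma}\label{lem1}
$\max_i|m_i|=o(\sqrt{\kappa/r})$ and $B(t)^T\theta_*-\beta(t)=o(\ell/\sqrt r)$.
\end{lemma}

\begin{proof}
If $\beta^{(p)}$ is Lipschitz, there is a spline $\beta_0=B^T\theta_0$ with
$\|(\beta-\beta_0)^{(j)}\|_\infty=O(K^{j-p-1})$ for $0\le j\le p$ (de Boor and
Fix, 1973). By Assumption~\ref{A4}, $\|\beta-\beta_0\|_\infty=o(r^{-1/2})$ and
\[
\|H^{1/2}(\theta_0-\theta_*)\|^2=Q(\theta_0)-Q(\theta_*)\le Q(\theta_0)=o(1/r).
\]
Hence $|m_i|\le(1+\|z_i\|)\,o(r^{-1/2})$ and
$|B(t)^T\theta_*-\beta(t)|\le(1+\ell)\,o(r^{-1/2})$. Finally, $\ell$ is bounded
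below, because $1=\{B(t)^T\one\}^2\le\ell^2\,\one^TH\one$ and
$\one^TH\one\le n^{-1}\sum_if_i(\int x_i)^2+\lambda/n=O(1)$.
\end{proof}

Next we redraw the signs. Let $h=C_0u$, with the constant $C_0$ so large that
each interval
\[
J_i=\{v:-\tau h\le F_i(v)-\tau\le(1-\tau)h\}
\]
contains $[-u,u]$. Then $h\to0$ and $\Prob(\epsilon_i\in J_i)=h$. Let
$(\epsilon_i')$ be a copy of $(\epsilon_i)$, independent of everything else. Set
$\zeta_i=\psi(\epsilon_i')$ if $\epsilon_i\in J_i$, and $\zeta_i=\psi(\epsilon_i)$
otherwise. The pairs $(\epsilon_i,\zeta_i)$ are independent of each other and of
$R=(R_1,\dots,R_n)$.

\begin{lemma}\label{lem2}
Each $\zeta_i$ has mean $0$ and variance $\tau(1-\tau)$. For $|v|\le u$,
\[
\E\{\psi(\epsilon_i-v)\mid\zeta_i\}=(1-h)\zeta_i+\tau-F_i(v),\qquad
\Var\{\psi(\epsilon_i-v)\mid\zeta_i\}\le h .
\]
\end{lemma}

\begin{proof}
We have $\Prob(\zeta_i=\tau-1)=\tau(1-h)+h\tau=\tau$, so $\zeta_i$ has the law of
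$\psi(\epsilon_i')$. It follows that
$\Prob(\epsilon_i\in A\mid\zeta_i)=\Prob(\epsilon_i\in A)$ for Borel sets
$A\subset J_i$. On the event $\epsilon_i\notin J_i$, which has conditional
probability $1-h$, we have $\psi(\epsilon_i-v)=\zeta_i$. Since always
$|\psi(\epsilon_i-v)-\zeta_i|\le1$, this gives the variance bound. The event
$\epsilon_i\in J_i$ contributes $\tau h-\{F_i(v)-\tau(1-h)\}=\tau-F_i(v)$ to the
mean.
\end{proof}

Change variables by $\theta=\theta_*+r^{-1/2}H^{-1/2}\delta$, and put
$Z(\delta)=(r/n)L^*(\theta)$. The residuals are
$y_i-B_i^T\theta=\epsilon_i-v_i(\delta)$, where
$v_i(\delta)=m_i+z_i^T\delta/\sqrt r$. The identity
$\nabla Q(\theta)=2H(\theta-\theta_*)$ reads
$(\lambda/n)D_q\theta=H(\theta-\theta_*)-n^{-1}\sum_if_iv_i(\delta)B_i$.
Therefore
\[
g(\delta)=\delta-\sum_i\big\{W_i\,\psi(\epsilon_i-v_i(\delta))
+(\E W_i)f_iv_i(\delta)\big\}z_i
\]
is a subgradient of $Z$ at $\delta$. Define
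\[
T=(1-h)\sum_iW_i\zeta_iz_i,\qquad e(\xi)=g(T+\xi)-\xi,\qquad
\mathcal E=\big\{\sqrt{\kappa/r}\,(2+\|T\|)\le u\big\}.
\]
By \eqref{basic}, $\E\|T\|^2\le\sum_i\E W_i^2\|z_i\|^2=O(\kappa)$. Since
$\kappa/\sqrt r=o(u)$, we get $\Prob(\mathcal E)\to1$.

\begin{lemma}\label{lem3}
$\E\{\|e(\xi)\|^2I(\mathcal E)\}=o(1/\kappa)$, uniformly over non-random $\xi$
with $\|\xi\|\le1$.
\end{lemma}

\begin{proof}
Put $v_i=v_i(T+\xi)$. By Lemma~\ref{lem1},
$|v_i|\le\sqrt{\kappa/r}\,(2+\|T\|)$, which is at most $u$ on $\mathcal E$. We
have $e(\xi)=e_1+e_2+e_3$, where
\begin{align*}
e_1&=\sum_iW_i\{(1-h)\zeta_i+\tau-F_i(v_i)-\psi(\epsilon_i-v_i)\}z_i,\\
e_2&=\sum_iW_i\{F_i(v_i)-\tau-f_iv_i\}z_i,\qquad
e_3=\sum_i(W_i-\E W_i)f_iv_iz_i .
\end{align*}
Given $R$ and all the $\zeta_i$, the $v_i$ and the event $\mathcal E$ are fixed.
By Lemma~\ref{lem2}, on $\mathcal E$ the terms of $e_1$ are then independent and
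centered. So
$\E\{\|e_1\|^2I(\mathcal E)\}\le h\sum_i\E W_i^2\|z_i\|^2=O(\kappa u)$.

On $\mathcal E$ we have $|F_i(v_i)-\tau-f_iv_i|\le\omega(u)|v_i|$. Also
$\sum_iW_i\|z_i\|\le\sqrt{r\kappa}$, because $\sum_iR_i=r$. So
$\|e_2\|\le\kappa\,\omega(u)(2+\|T\|)$ on $\mathcal E$, and
$\E\{\|e_2\|^2I(\mathcal E)\}=O\{\kappa^3\omega(u)^2\}$.

Finally, $\|e_3\|\le r^{-1/2}\|M\|(2+\|T\|)$, where
$M=\sum_i(W_i-\E W_i)f_iz_i\,(\sqrt r\,m_i,\ z_i^T)$. The matrix $M$ is $r^{-1/2}$
times a sum of $r$ independent centered matrices, one for each draw, each of norm
$O(\kappa)$. So $\E\|M\|^2=O(\kappa^2)$, and
$\E\{\|e_3\|^2I(\mathcal E)\}=O(\kappa u^2)$.

All three bounds are $o(1/\kappa)$, since $u\le\omega(u)=o(\kappa^{-2})$.
\end{proof}

Let $\sigma^2=K\,B(t)^TVB(t)/\ell^2$. Assumption~\ref{A6} says that $\sigma$ is
bounded below.

\begin{lemma}\label{lem4}
$a^TT/\sigma\to N(0,1)$ in distribution.
\end{lemma}

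\begin{proof}
Put $c_i=a^Tz_i$, so that $a^TT=(1-h)\sum_iW_ic_i\zeta_i$. Given $R$, the last sum
has independent centered terms and variance $S=\tau(1-\tau)\sum_iW_i^2c_i^2$. By
\eqref{basic}, $n^{-1}\sum_ic_i^2=O(1)$ and $\E S=\sigma^2+o(1)$. The binomial
bound $\E R_i^4\le C\{r\pi_i+(r\pi_i)^4\}$ gives
\begin{equation}\label{four}
\sum_i\E W_i^4c_i^4\le C\kappa^2(r^{-1}+r^2n^{-3})\to0 .
\end{equation}
For $i\ne j$, the factorial moments satisfy
$\E(R_i)_k(R_j)_l=(r)_{k+l}\pi_i^k\pi_j^l\le\E(R_i)_k\,\E(R_j)_l$. As
$R_i^2=(R_i)_2+(R_i)_1$, the covariance of $R_i^2$ and $R_j^2$ is not positive. So
\eqref{four} gives $\Var\,S\to0$, and $S/\sigma^2\to1$ in probability. By
\eqref{four} again, Lyapunov's condition given $R$ holds in probability. The
conditional distribution function of $a^TT/\sigma$ therefore tends in probability
to the standard normal one. Take expectations.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{Th1}]
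Let $T+\Delta=\sqrt r\,H^{1/2}(\tilde\theta-\theta_*)$. This point minimizes $Z$,
so $0$ is a subgradient there. The function $Z(\delta)-\delta^T\Lambda\delta/2$ is
convex. Monotonicity of its subgradients at $T+\xi$ and $T+\Delta$ gives
\[
\{\xi+e(\xi)\}^T(\xi-\Delta)\ge(\xi-\Delta)^T\Lambda(\xi-\Delta)\ge0 .
\]
Put $\bar e(\xi)=\|e(\xi)\|+\|e(-\xi)\|$. Applying this inequality at $0$ and at
$\pm\xi$, with $\|\xi\|\le1$, we obtain
\begin{equation}\label{cut}
\Delta^T\Lambda\Delta\le\|e(0)\|\,\|\Delta\|,\qquad
|\xi^T\Delta|\le\|\xi\|^2+\bar e(\xi)(1+\|\Delta\|).
\end{equation}

First take $\xi_i=z_i/\sqrt\kappa$. By \eqref{basic} and \eqref{cut},
\[
\|\Delta\|^2=\Delta^T\Lambda\Delta+\frac\kappa n\sum_if_i(\xi_i^T\Delta)^2
\le C\kappa+\Big\{\|e(0)\|+\frac{C\kappa}n\sum_i\bar e(\xi_i)^2\Big\}
(1+\|\Delta\|)^2 .
\]
The factor in braces is $o_P(1)$, by Lemma~\ref{lem3} and Markov's inequality.
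Hence $\|\Delta\|=O_P(\sqrt\kappa)$.

Now take $\xi=sa$, with $s\in(0,1)$ fixed. Then \eqref{cut} and Lemma~\ref{lem3}
give
\[
|a^T\Delta|\le s+s^{-1}o_P(\kappa^{-1/2})\,O_P(\kappa^{1/2})=s+o_P(1).
\]
Since $s$ is arbitrary, $a^T\Delta=o_P(1)$. By Lemma~\ref{lem1}, the left side of
\eqref{clt} equals
\[
\frac{\sqrt r\,\{\tilde\beta(t)-\beta(t)\}}{\ell\sigma}
=\frac{a^TT+a^T\Delta+o(1)}{\sigma},
\]
and Lemma~\ref{lem4} completes the proof.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{Th2}]
By \eqref{rates}, we have $\eta=0$, $rK^{-2(p+1)}\to0$ and
$r\lambda/n=o(K^{5/2-2q}n^{-1/2})=o(1)$. This is Assumption~\ref{A4}. Next,
$\kappa=O(1)$, so Assumption~\ref{A5} holds by Remark~\ref{rem1}. With
$c_i=a^Tz_i$, the second part of \eqref{design} says that $n^{-1}\sum_ic_i^2$ is
bounded below. Assumption~\ref{A6} then follows from
\[
\frac{\sigma^2}{\tau(1-\tau)}=\frac1{n^2}\sum_i\frac{c_i^2}{\pi_i}
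\ge\Big(\frac1n\sum_i|c_i|\Big)^2\ge\frac1\kappa\Big(\frac1n\sum_ic_i^2\Big)^2 .
\]
So Theorem~\ref{Th1} applies.
\end{proof}

\section*{References}
\begingroup
\small
\setlength{\parindent}{0pt}
\setlength{\parskip}{3pt}

Ai M, Yu J, Zhang H, Wang H (2021) Optimal subsampling algorithms for big data
regressions. Statistica Sinica 31:749--772.

Belloni A, Chernozhukov V, Chetverikov D, Fern\'andez-Val I (2019) Conditional
quantile processes based on series or many regressors. Journal of Econometrics
213:4--29.

Chao SK, Volgushev S, Cheng G (2017) Quantile processes for semi and
nonparametric regression. Electronic Journal of Statistics 11:3272--3331.

de Boor C, Fix GJ (1973) Spline approximation by quasiinterpolants. Journal of
Approximation Theory 8:19--45.

He X, Shao QM (2000) On parameters of increasing dimensions. Journal of
Multivariate Analysis 73:120--135.

Hjort NL, Pollard D (1993) Asymptotics for minimisers of convex processes.
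Preprint, available as arXiv:1107.3806.

Huber PJ (1964) Robust estimation of a location parameter. Annals of Mathematical
Statistics 35:73--101.

Liu H, You J, Cao J (2021) Functional L-optimality subsampling for massive data.
arXiv:2104.03446.

Nummelin E (1978) A splitting technique for Harris recurrent Markov chains.
Zeitschrift f\"ur Wahrscheinlichkeitstheorie und verwandte Gebiete 43:309--318.

\emph{Optimal subsampling for functional composite quantile regression in massive
data} (2024). arXiv:2406.19691.

Sang P, Shang Z, Du P (2022) Statistical inference for functional linear quantile
regression. arXiv:2202.11747.

Shang Z, Cheng G (2015) Nonparametric inference in generalized functional linear
models. Annals of Statistics 43:1742--1773.

Wang H, Ma Y (2021) Optimal subsampling for quantile regression in big data.
Biometrika 108:99--112.

Yan Q, Li H, Niu C (2022) Optimal subsampling for functional quantile regression.
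arXiv:2205.02718.

\endgroup
\end{document}
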